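\documentclass[runningheads,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\POF}{\textnormal{\textsf{POF}}}
\newcommand{\UPOF}{\textnormal{\textsf{UPOF}}}

\begin{document}
\title{Egalitarian Price of EF1 for Goods Valued by Few Agents: The Exponent Is $e-1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Egalitarian Price of EF1 for Goods Valued by Few Agents}
\institute{}
\maketitle

\begin{abstract}
For $n$ agents with additive normalized utilities over indivisible goods, the egalitarian price of envy-freeness up to one good (EF1) is known to be $\Theta(n)$. We show that if each good is valued by at most $d$ agents, then the price is bounded independently of the numbers of agents and goods. Its worst case is $d^{e-1+o(1)}$, where $e=2.718\ldots$ is Euler's number, whereas the corresponding price for divisible goods is at most $d$. The upper bound holds agent by agent: for every allocation, some EF1 allocation preserves each utility up to a factor $O(d^{e-1}\log d)$. For given $n$ and $d$, we determine the price to be $\min\{n,d^{e-1}\}$ up to logarithmic factors. We also show that the utilitarian price of EF1 is $\Theta(\sqrt d)$.
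\end{abstract}

\section{Introduction}

When indivisible goods are shared out, one would like the worst-off agent to do well, and one would like nobody to envy anybody else by much. The first aim is measured by \textit{egalitarian welfare}. The second is commonly formalized as \textit{envy-freeness up to one good} (EF1).

The \textit{price of fairness}~\cite{BFT,CKKK} measures the conflict between such aims. Celine, Dzulfikar and Koswara~\cite{CDK} proved that the egalitarian price of EF1 for $n$ agents lies between $n-1$ and $2n-1$. They raised the question of whether restricting the instances can lower it.

In their lower bound, almost every agent competes for every good. In a large problem, however, an office or a plot of land may interest only a few participants. This leads us to ask whether the price comes from the size of the population or from the competition for individual goods. We say that an instance has \textit{rank} at most $d$ if every good is valued by at most $d$ agents. Small rank does not isolate the agents. Even for $d=2$, one agent may compete with all the others, and compensating an envious agent may create envy further away.

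For divisible goods, the answer is immediate. Splitting each good equally among the agents who value it is envy-free and gives everyone at least $1/d$ of her total utility, so the price is at most $d$. Together with the linear bound for $d=n$, this suggests that the price of EF1 should be $\Theta(d)$. We prove that it is bounded in terms of $d$ alone, but that it grows polynomially faster than $d$.

\subsection{Our Results}

We work with additive normalized utilities. Our main result is that the egalitarian price of EF1 over all instances of rank at most $d$ lies between
$$\Omega\!\left(\frac{d^{e-1}}{(\log\log d)^{e}}\right)\qquad\text{and}\qquad O\!\left(d^{e-1}\log d\right).$$
The lower bound needs at most $d^{e-1}$ agents. Hence the price is already $n^{1-o(1)}$ at rank about $n^{1/(e-1)}\approx n^{0.582}$. The upper bound is an existence theorem that protects all agents at once, relative to any given allocation. It therefore also applies to every monotone welfare function that is homogeneous of degree one, including all H\"older means. Table~\ref{tab:summary} compares our bounds with the unrestricted ones.

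\begin{table}[ht]
\caption{Prices of EF1 for $2\le d\le n$; $\widetilde\Theta$ hides logarithmic factors}
\label{tab:summary}
\centering
\begin{tabular}{|l|c|c|}
\hline
Welfare & All instances & Rank at most $d$ (this paper)\\
\hline
Egalitarian & $\Theta(n)$~\cite{CDK} & $\widetilde\Theta(\min\{n,d^{e-1}\})$\\
\hline
Utilitarian & $\Theta(\sqrt n)$~\cite{BBS,BLMS} & $\Theta(\sqrt d)$\\
\hline
\end{tabular}
\end{table}

The exponent comes from a cascade of compensation. Suppose that $c$ bundles contain $s+1$ goods each. An agent who likes a random fraction $c^{-1/(s+1)}$ of the goods has a constant probability of liking one of these bundles entirely, and EF1 then entitles her to $s$ goods. Rank $d$ leaves room for about $d\,c^{1/(s+1)}$ such agents. Repeating this down to $s=1$ gives the exponent
$$1+\tfrac12\left(1+\tfrac13\left(1+\tfrac14(1+\cdots)\right)\right)=e-1.$$
Most of our work goes into showing that no instance is substantially worse.

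\subsection{Related Work}

The price of fairness originates with Bertsimas et al.~\cite{BFT} and Caragiannis et al.~\cite{CKKK}. For the utilitarian price of EF1, Bei et al.~\cite{BLMS} proved the lower bound $\Omega(\sqrt n)$ and Barman et al.~\cite{BBS} matched it. The closest work to ours is that of Celine et al.~\cite{CDK}, who also found linear egalitarian prices for balancedness and round-robin. Small rank does not help those two properties. If one agent values $m-n+1$ goods equally and every other agent values only one further good of her own, then the rank is one, yet the price of both properties tends to $n$ as $m\to\infty$.

Instances in which each good is relevant to few agents were introduced by Christodoulou et al.~\cite{CFKS}. Later work concerns mainly the existence and computation of fair allocations~\cite{DEGK,GHHK,KSS}. Two results on welfare are for rank two. Misra and Sethia~\cite{MS} showed that envy-freeness up to any good (EFX) has unbounded utilitarian price for unnormalized utilities. Li et al.~\cite{LSW} showed that orientations satisfying PROPm, a relaxation of proportionality, have utilitarian price two. We are not aware of an earlier bound on the egalitarian price of EF1 in terms of the rank.

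Our proofs use two established tools: envy-cycle elimination, due to Lipton et al.~\cite{LMMS}, and the reassignment of a minimal envied set, as in Chaudhury et al.~\cite{CKMS}.

\section{Preliminaries}

An \textbf{instance} has a set $N=\{1,\ldots,n\}$ of agents and a finite set $M$ of goods. Agent $j$ has a nonnegative additive utility function $u_j$, normalized so that $u_j(M)=1$. We write $E_j=\{g\in M:u_j(g)>0\}$. The \textbf{rank} of the instance is the largest number of agents $j$ whose sets $E_j$ contain a common good. We abbreviate $X\setminus\{g\}$ to $X-g$.

A \textbf{partial allocation} is a tuple $\calA=(A_1,\ldots,A_n)$ of disjoint bundles. It is an \textbf{allocation} if the bundles cover $M$. Its \textbf{egalitarian welfare} is $\min_i u_i(A_i)$, and its \textbf{utilitarian welfare} is $\sum_i u_i(A_i)$.

\subsection{Properties}

\begin{definition}[EF1]
A partial allocation $\calA$ is \textbf{EF1} if, for all agents $i,j$ with $A_i\ne\emptyset$, some $g\in A_i$ satisfies $u_j(A_i-g)\le u_j(A_j)$.
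\end{definition}

\begin{definition}[Price of EF1]
The \textbf{egalitarian price of EF1} of an instance is the maximum egalitarian welfare of an allocation divided by the maximum egalitarian welfare of an EF1 allocation. Here $0/0=1$, and $x/0=\infty$ for $x>0$. Its supremum over instances with $n$ agents and rank at most $d$ is denoted $\POF(n,d)$. The analogous quantity for utilitarian welfare is denoted $\UPOF(n,d)$.
\end{definition}

Running envy-cycle elimination from a partial allocation gives the following.

\begin{proposition}[\cite{LMMS}]\label{prop:complete}
For monotone utilities and any partial EF1 allocation, there is an EF1 allocation in which no agent has lower utility.
\end{proposition}

\section{Egalitarian Welfare}

This section determines $\POF(n,d)$ up to logarithmic factors. We begin with the lower bound, which makes the cascade from the introduction precise.

\begin{theorem}\label{thm:lower}
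There is a constant $c>0$ such that, for all sufficiently large $d$ and all $n\ge d^{e-1}$,
$$\POF(n,d)\ge \frac{c\,d^{e-1}}{(\ln\ln d)^e}.$$
\end{theorem}

\begin{proof}
Put $k=\lceil\ln\ln d\rceil$ and $D=d/(10k)$. Let $\alpha_k=0$, and for $s=k-1,\ldots,1$ let $\alpha_s=1+\alpha_{s+1}/(s+1)$. Define
$$c_s=D^{\alpha_s}\quad(1\le s\le k),\qquad \pi_s=c_{s+1}^{-1/(s+1)}\quad(1\le s<k).$$
Then $c_k=1$ and $c_s\pi_s=D$. We have $\alpha_{k-1}-\alpha_k=1$, and downward induction gives, for $s\le k-2$,
$$\alpha_s-\alpha_{s+1}=\frac{\alpha_{s+1}}{s+1}-\frac{\alpha_{s+2}}{s+2}\ge\frac{\alpha_{s+1}}{(s+1)(s+2)}\ge\frac1{k^2}.$$
For large $d$, it follows that $c_s/c_{s+1}\ge D^{1/k^2}\ge 200k\ln d$. Also, $\alpha_1=\sum_{t=1}^{k-1}1/t!$ lies between $e-1-2/k!$ and $e-1$. Since $k!\ge\ln d$ for large $d$,
\begin{equation}\label{eq:c1}
e^{-2}D^{e-1}\le c_1\le D^{e-1}.
\end{equation}

\textit{The layers.} Take $r=\lceil c_1\rceil-1$ \textit{core goods}, so that $r<c_1\le d^2$. For each $1\le s<k$, create a layer of $\lceil 2c_s\rceil$ agents. Each agent in layer $s$ \textit{likes} each core good with probability $\pi_s$, all independently. We claim that, with positive probability, the following hold for every layer $s$.
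\begin{itemize}
\item[(a)] Each core good is liked by at most $9D$ agents of layer $s$.
\item[(b)] For every family of $\lceil c_{s+1}\rceil$ disjoint sets of $s+1$ core goods, at least $c_s$ agents of layer $s$ each like all goods of some set in the family.
\end{itemize}

For (a), the number $X$ of agents in layer $s$ who like a fixed good is binomial with mean at most $3D$. Hence $\Pr[X>9D]\le 2^{-9D}\,\mathbb E[2^X]\le 2^{-9D}e^{3D}\le e^{-3D}$.

For (b), fix a family. An agent likes a given set entirely with probability $1/c_{s+1}$. As the sets are disjoint, she likes some set entirely with probability at least $1-1/e>0.6$. By Hoeffding's inequality, fewer than $c_s$ agents do so with probability at most $e^{-c_s/25}$. The number of families is at most
$$r^{2kc_{s+1}}\le e^{4kc_{s+1}\ln d}\le e^{c_s/50}.$$
Since $c_s\ge D$, the total failure probability is at most $kd^2e^{-3D}+ke^{-D/50}<1$. Fix an outcome satisfying (a) and (b).

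\textit{The instance.} Put $\eta=1/(r(2r+1))$. All utilities not listed below are zero.
\begin{itemize}
\item Before normalization, each layer agent has utility $1$ for every core good she likes, and $1/2$ for a private good of her own.
\item An agent $v$ has utility $\eta$ for each core good and $1-r\eta$ for a further good $z$.
\item An agent $v'$ has utility $1$ for $z$.
\end{itemize}
By (a), the rank is at most $9Dk+1\le d$. There are at most $3kc_1+2\le d^{e-1}$ agents. We reach exactly $n$ by adding agents who each value only a new private good. Giving the core to $v$, giving $z$ to $v'$, and giving each private good to the agent who values it yields egalitarian welfare at least $1/(2r+1)=r\eta$.

\textit{The cascade.} Suppose that an EF1 allocation gives $v$ at least $k$ core goods. We show, for $s=k,\ldots,1$, that at least $c_s$ agents hold at least $s$ core goods each. This is true for $s=k$. Suppose it is true for $s+1$. By (b), at least $c_s$ agents of layer $s$ like $s+1$ core goods lying in a single bundle. Each of them has unnormalized utility at least $s$, either because that bundle is hers or by EF1. Her private good is worth only $1/2$, so she holds at least $s$ core goods. This completes the induction. The case $s=1$ contradicts $r<c_1$.

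Thus every EF1 allocation gives $v$ fewer than $k$ core goods. If its egalitarian welfare is positive, it gives $z$ to $v'$, so its egalitarian welfare is below $k\eta$. The price is therefore at least $r/k$, which is $\Omega(d^{e-1}/k^e)$ by \eqref{eq:c1}.
\qed
\end{proof}

We next prove an upper bound with the same exponent.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. Let $d\ge2$, and let $\calA$ be any allocation of an instance of rank at most $d$. Then some EF1 allocation $\calB$ satisfies
$$u_i(B_i)\ge\frac{u_i(A_i)}{C\,d^{e-1}\ln d}\qquad\text{for every agent }i.$$
In particular, $\POF(n,d)\le C\,d^{e-1}\ln d$ for all $n$.
\end{theorem}

We will treat the bundles $A_i$ separately. Within $A_i$, we find a valuable subset for agent $i$ and use the other goods to compensate everyone for it.

\begin{definition}[Supported set]
Let $S\subseteq G\subseteq M$. The set $S$ is \textbf{supported in $G$} if there are disjoint sets $B_1,\ldots,B_n\subseteq G\setminus S$ such that, for every agent $j$ and every nonempty $X\in\{S,B_1,\ldots,B_n\}$, some $g\in X$ satisfies $u_j(X-g)\le u_j(B_j)$.
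\end{definition}

We first fix the parameters. For $s\ge1$, let
$$\beta_s=1+\frac1{s+1}+\frac1{(s+1)(s+2)}+\cdots.$$
Then $\beta_1=e-1$ and $\beta_s=1+\beta_{s+1}/(s+1)$. Comparing terms shows that $\beta_s-\beta_{s+1}\ge1/((s+1)(s+2))$. With the absolute constant
$$a=\max_{s\ge1}\,2^{-s}\left(34s+3078(s+2)^4\right),$$
define
\begin{gather*}
\nu_s=2^s(ad)^{\beta_s},\qquad p_s=\nu_{s+1}^{-1/(s+1)},\qquad \kappa_s=16d\,p_s^{\,s},\\
L=\lceil\log_2(16d)\rceil,\qquad f=\lceil8\nu_1\rceil=O(d^{e-1}).
\end{gather*}
Note that $\kappa_s\nu_{s+1}=16d/p_s$.

\begin{lemma}\label{lem:numbers}
For $1\le s\le L$, we have $4dL^2+\sum_{t=s}^{L-1}17td/p_t\le\nu_s$.
\end{lemma}

\begin{proof}
We have $d/p_t=2a^{\beta_t-1}d^{\beta_t}$. Separating the term $t=s$, if present, shows that the left side is at most
$$a^{\beta_s-1}\left(34s\,d^{\beta_s}+38L^2d^{\beta_{s+1}}\right).$$
Now $L\le9\ln d$, and $y^2\le e^y$ for $y\ge0$. Taking $y=(\beta_s-\beta_{s+1})\ln d$ gives $L^2d^{\beta_{s+1}}\le81(s+2)^4d^{\beta_s}$. The lemma follows from the choice of $a$.
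\qed
\end{proof}

The heart of the upper bound is the following statement.

\begin{lemma}\label{lem:main}
In an instance of rank at most $d$, let $G_1,G_2,\ldots$ be finitely many disjoint nonempty sets of goods, with union $G$. Suppose that
$$|G_\tau|\ge f\cdot(|G_1|+\cdots+|G_{\tau-1}|)\qquad\text{for all }\tau.$$
Then some set $S$ supported in $G$ satisfies $|S\cap G_\tau|\ge|G_\tau|/(4f)$ for all $\tau$.
\end{lemma}

Its proof needs some definitions and three further lemmas. We call the sets $G_\tau$ \textit{tiers}. For each agent $j$ and tier $G_\tau$, partition $E_j\cap G_\tau$ into $\lceil|E_j\cap G_\tau|/f\rceil$ \textit{blocks} of at most $f$ goods each. Every good lies in at most $d$ blocks.

Suppose that $G_\tau$ is the first tier that meets $E_j$, and that $|E_j\cap G_\tau|<f$. We then call $H_j=E_j\cap G_\tau$ the \textit{head} of $j$; it is a single block. Any other agent $j$ has no head, and we put $H_j=\emptyset$. A head is \textit{$s$-small} if it has at most $p_sf$ goods. To limit the cascade, we use only sets that rarely have a large overlap with a small head.

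\begin{definition}[Admissible set]
A set $X\subseteq G$ is \textbf{admissible} if:
\begin{itemize}
\item[(A1)] it has at most $L$ goods in every block; and
\item[(A2)] for all $Y\subseteq X$ and $1\le s<L$, at most $\kappa_s|Y|$ agents $j$ have an $s$-small head with $|H_j\cap Y|\ge s+1$.
\end{itemize}
\end{definition}

Subsets of admissible sets are admissible. We also let each agent hold several provisional bundles, so that she can answer a set containing $s+1$ goods of her head with a set containing at most $s$ of them.

\begin{definition}[Stable state]
A \textbf{slot} is a pair $(j,s)$ with $j\in N$ and $0\le s<L$. A \textbf{state} assigns pairwise disjoint admissible sets $B_{j,s}\subseteq E_j\cap G$ to the slots, with $|B_{j,s}\cap H_j|\le s$. The \textbf{value} of slot $(j,s)$ is $u_j(B_{j,s})$.

Slot $(j,s)$ \textbf{objects} to a nonempty admissible set $T\subseteq E_j$ if
$$s=\max\{|T\cap H_j|-1,\,0\}\quad\text{and}\quad u_j(T-g)>u_j(B_{j,s})\text{ for all }g\in T.$$
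An admissible set is \textbf{accepted} if no slot objects to any of its subsets. A state is \textbf{stable} if all its sets are accepted.
\end{definition}

Raising the value of a slot keeps every accepted set accepted. The state in which all sets are empty is stable.

We build $S$ one good at a time, taking goods from $G_1$ first, then from $G_2$, and so on. An agent is \textit{active} once $S$ meets $E_j$. The slots of active agents receive \textit{promises}, which are lower bounds on their values. At any moment, a state is \textit{valid} if it is stable, uses no good of the current set $S$, and keeps all promises made so far. It is \textit{lean} if it uses the fewest goods among valid states.

Initially, $S=\emptyset$ and there are no promises. A \textit{step} has two parts.
\begin{enumerate}
\item Select a lean state by any fixed rule. Add to $S$ a new good that this state does not use, in such a way that $S$ remains admissible.
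\item Go through the slots of the newly active agents one at a time. Promise each slot the largest value that it has in any state valid at that moment.
\end{enumerate}
Part 2 is a serial dictatorship over valid states. A valid state exists throughout: the selected state remains valid after part 1, and each promise is attained by a valid state. The next lemma explains the purpose of the promises.

\begin{lemma}\label{lem:accept}
After any number of steps, $S$ is accepted in every valid state.
\end{lemma}

\begin{proof}
Suppose that this fails in some valid state. Let $T$ be an inclusion-minimal subset of $S$ to which some slot objects, and let $(j,s)$ be such a slot. Since $\emptyset\ne T\subseteq E_j\cap S$, agent $j$ is active. Let $x$ be the good of $T$ that entered $S$ first.

If $T$ meets $H_j$, then $x\in H_j$, because all other goods of $E_j\cap G$ lie in later tiers than $H_j$. Whether or not $T$ meets $H_j$, we thus have $|(T-x)\cap H_j|=s$. The given state uses no good of $S$, so replacing $B_{j,s}$ by $T-x$ gives another state. By the objection, the value of $(j,s)$ strictly increases. The set $T-x$ was accepted by the minimality of $T$. Hence the new state is stable and keeps all promises.

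Now consider the moment when $(j,s)$ received its promise. The set $S$ then contained exactly one good of $E_j$, namely the first to be added. That good is not in $T-x$, since all goods of $T-x$ were added after $x\in E_j$. The new state was therefore valid at that moment. But it gives $(j,s)$ a value strictly above its promise, a contradiction.
\qed
\end{proof}

It remains to show that the process can take enough steps. We first bound the number of goods used for compensation.

\begin{lemma}\label{lem:count}
Suppose that, between steps, $S\subseteq G_1\cup\cdots\cup G_\tau$ and $|S\cap G_\tau|\le|G_\tau|/(4f)$. Then every lean state uses at most $|G_\tau|/8$ goods of $G_\tau$.
\end{lemma}

\begin{proof}
Fix a lean state and put $\mu=|G_\tau|/f$. Call an agent \textit{dormant} if she has a head in $G_\tau$ and is not active. Every other agent $j$ with $E_j\cap G_\tau\ne\emptyset$ is of one of the following kinds.
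\begin{itemize}
\item The set $E_j$ meets an earlier tier. The earlier tiers have at most $\mu$ goods in total, so there are at most $d\mu$ such agents.
\item We have $|E_j\cap G_\tau|\ge f$. There are at most $d\mu$ such agents.
\item The set $E_j$ meets $S\cap G_\tau$. There are at most $d\mu/4$ such agents.
\end{itemize}
Together, these agents have at most $3d\mu+\sum_j|E_j\cap G_\tau|/f\le4d\mu$ blocks in $G_\tau$. Each agent has $L$ slots, and each slot holds at most $L$ goods from each of her blocks. Thus the agents who are not dormant hold at most $4dL^2\mu$ goods of $G_\tau$.

If $j$ is dormant, then $B_{j,s}$ has at most $s$ goods of $G_\tau$. For $1\le s<L$, let $z_s$ be the number of dormant agents $j$ with $B_{j,s}\ne\emptyset$. For $1\le s\le L$, put
$$y_s=4dL^2\mu+\sum_{t=s}^{L-1}t\,z_t.$$
Those sets of the state that have at least $s$ goods of $G_\tau$ contain at most $y_s$ goods of $G_\tau$ in total.

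We prove $z_s\le17d\mu/p_s$ for $s=L-1,\ldots,1$. By the induction hypothesis, which is vacuous for $s=L-1$, and by Lemma~\ref{lem:numbers}, we have $y_{s+1}\le\nu_{s+1}\mu$.

Let $j$ be counted by $z_s$. Her slots have no promises and the state is lean, so emptying $B_{j,s}$ must destroy stability. Only the value of $(j,s)$ changes, so this slot then objects to a subset of another set $B$ of the state. As $s\ge1$, it follows that $|B\cap H_j|\ge s+1$.

Apply (A2) with $Y=B\cap G_\tau$ to each set $B$ of the state that has at least $s+1$ goods of $G_\tau$. It shows that the number of counted agents whose head is $s$-small is at most
$$\kappa_s y_{s+1}\le\kappa_s\nu_{s+1}\mu=16d\mu/p_s.$$
At most $d|G_\tau|/(p_sf)=d\mu/p_s$ agents have a head in $G_\tau$ that is not $s$-small. This completes the induction.

By Lemma~\ref{lem:numbers} again, the state uses at most $y_1\le\nu_1\mu\le|G_\tau|/8$ goods of $G_\tau$.
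\qed
\end{proof}

Admissibility is the other obstacle to taking a step. We handle it by choosing goods at random.

\begin{lemma}\label{lem:grow}
Suppose that all steps so far have used tiers before $G_\tau$. Then the process can continue with more than $|G_\tau|/(4f)$ steps that use goods of $G_\tau$.
\end{lemma}

\begin{proof}
Put $h=|G_\tau|$ and $q=\lfloor h/(4f)\rfloor$. Call $x\in G_\tau$ \textit{forbidden} if
\begin{itemize}
\item[(i)] some block contains $x$ and at least $L$ goods of $S$; or
\item[(ii)] for some $1\le s<L$, more than $\kappa_s$ agents have an $s$-small head containing $x$ and at least $s$ goods of $S$.
\end{itemize}
If $x\notin S$ is not forbidden, then $S\cup\{x\}$ is admissible. Indeed, (A1) is clear, and adding $x$ to a set $Y\subseteq S$ increases the count in (A2) by at most $\kappa_s$. Call $x\in G_\tau$ \textit{available} if it is not forbidden, not in $S$, and not used by the selected lean state.

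Perform up to $q$ steps as follows. If at least $h/2$ goods are available, add a uniformly random available good; otherwise stop. Given the past, each step picks from a fixed set $H\subseteq G_\tau$ with probability at most $2|H|/h$. Hence, at the end of the run,
$$\Pr\big[|S\cap H|\ge s\big]\le\binom qs\left(\frac{2|H|}{h}\right)^{s}\le\left(\frac{|H|}{2f}\right)^{s}.$$

Fix $x\in G_\tau$. Condition (i) holds at the end with probability at most $d\,2^{-L}\le1/16$. For each $s$, the expected number of agents counted in (ii) is at most $d(p_s/2)^s=2^{-s}\kappa_s/16$. By Markov's inequality and a sum over $s$, condition (ii) also has probability at most $1/16$.

Consequently, some run ends with at most $h/8$ forbidden goods. By Lemma~\ref{lem:count}, at least $h-h/8-h/8-q\ge h/2$ goods are available at the end of this run. So the run made all $q$ steps, and one further step is possible.
\qed
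\end{proof}

\begin{proof}[Lemma~\ref{lem:main}]
Apply Lemma~\ref{lem:grow} to the tiers in order. The resulting set $S$ has the required size in each tier. Take a valid state at the end, and let $B_j$ be the set in the most valuable slot of agent $j$. The sets $S,B_1,\ldots,B_n$ are disjoint. They are all accepted, by stability and Lemma~\ref{lem:accept}.

Let $X$ be a nonempty one of these sets, let $j$ be an agent, and put $T=X\cap E_j$. If $T=\emptyset$, then $u_j(X)=0$. Otherwise let $s=\max\{|T\cap H_j|-1,0\}$, which is less than $L$ by (A1). Slot $(j,s)$ does not object to $T$, so some $g\in T$ satisfies
$$u_j(X-g)=u_j(T-g)\le u_j(B_{j,s})\le u_j(B_j).$$
Thus $S$ is supported in $G$.
\qed
\end{proof}

We can now derive the upper bound.

\begin{proof}[Theorem~\ref{thm:upper}]
Put $\lambda=\lceil\log_2f\rceil+1$. For each agent $i$, we find a set $S_i$ supported in $A_i$ with
\begin{equation}\label{eq:owner}
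u_i(S_i)\ge\frac{u_i(A_i)}{12\lambda f}.
\end{equation}
If $u_i(A_i)=0$, take $S_i=\emptyset$ with empty supporting sets. Otherwise list $A_i$ as $g_1,g_2,\ldots$ in nonincreasing order of $u_i$. For each $t\ge0$ with $2^{t+1}-1\le|A_i|$, let $Q_t=\{g_\ell:2^t\le\ell<2^{t+1}\}$, and let $\omega_t$ be the least utility to $i$ of a good in $Q_t$. Every good other than $g_1$ has its index in $[2^{t+1},2^{t+2})$ for one of these $t$, and is then worth at most $\omega_t$. Therefore
$$u_i(A_i)\le\omega_0+\sum_t2^{t+1}\omega_t\le3\sum_t2^t\omega_t.$$

Choose a residue class of $t$ modulo $\lambda$ on which the sum of $2^t\omega_t$ is at least $u_i(A_i)/(3\lambda)$. Use its sets $Q_t$ as tiers, in increasing order of $t$. The tiers before $Q_t$ have fewer than $2^{t-\lambda+1}\le|Q_t|/f$ goods in total. Lemma~\ref{lem:main} gives a supported set $S_i$ with at least $2^t/(4f)$ goods from each of these $Q_t$, and \eqref{eq:owner} follows.

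Let $B^i_1,\ldots,B^i_n\subseteq A_i\setminus S_i$ be the sets supporting $S_i$. Give each agent $j$ her most valuable set among
$$S_j,\ B^1_j,\ \ldots,\ B^n_j.$$
The chosen sets are disjoint. Any chosen set $X$ belongs to $\{S_i,B^i_1,\ldots,B^i_n\}$ for some $i$. If $X\ne\emptyset$, then for each agent $j$ some $g\in X$ satisfies $u_j(X-g)\le u_j(B^i_j)$, and her own chosen set is worth at least $u_j(B^i_j)$. The partial allocation is therefore EF1, and it gives each agent $j$ at least $u_j(S_j)$. Complete it by Proposition~\ref{prop:complete}. Since $12\lambda f=O(d^{e-1}\ln d)$, the theorem follows.
\qed
\end{proof}

\begin{remark}
Theorem~\ref{thm:upper} does not use normalization. It also holds for fractionally subadditive utilities, that is, maxima of nonnegative additive functions, which include the monotone submodular utilities vanishing on $\emptyset$. Here the rank is defined through sets $E_j$ with $u_j(X)=u_j(X\cap E_j)$ for all $X$. Indeed, the proof of Lemma~\ref{lem:main} never uses additivity. To obtain \eqref{eq:owner}, order $A_i$ by a nonnegative additive function $w\le u_i$ with $w(A_i)=u_i(A_i)$.
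\end{remark}

Together, Theorems~\ref{thm:lower} and~\ref{thm:upper} give the price for all $n$ and $d$.

\begin{corollary}\label{cor:all}
Let $2\le d\le n$ and $\rho=\min\{n,d^{e-1}\}$. As $\rho\to\infty$,
$$\Omega\!\left(\rho/(\ln\ln\rho)^e\right)\le\POF(n,d)\le O(\rho\ln\rho).$$
\end{corollary}

\begin{proof}
For the lower bound, apply Theorem~\ref{thm:lower} with $\lfloor\rho^{1/(e-1)}\rfloor$ in place of $d$. For the upper bound, use Theorem~\ref{thm:upper} if $d^{e-1}\le n$. Otherwise use the bound $2n-1$, which Celine et al.~\cite{CDK} proved for all instances with $n$ agents.
\qed
\end{proof}

\section{Utilitarian Welfare}

For utilitarian welfare, the rank simply takes the place of the number of agents in the known bound.

\begin{theorem}\label{thm:util}
For $2\le d\le n$, we have $\UPOF(n,d)=\Theta(\sqrt d)$, with absolute implied constants.
\end{theorem}

We need one lemma, whose proof is the minimal envied set argument of~\cite{CKMS}.

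\begin{lemma}\label{lem:pieces}
Given disjoint sets of goods, called pieces, there is an EF1 allocation $\calB$ such that all but at most $n$ pieces $P$ satisfy $u_j(P)\le u_j(B_j)$ for every agent $j$.
\end{lemma}

\begin{proof}
Among the partial EF1 allocations in which each nonempty bundle lies within a piece, take one of maximum utilitarian welfare. At most $n$ pieces meet a bundle. Suppose that some agent strictly prefers one of the other pieces to her bundle. Take a minimal subset $Z$ of that piece that some agent strictly prefers to her bundle, and give her $Z$ instead. Nobody envies a proper subset of $Z$, so EF1 is preserved while the welfare increases. This is a contradiction. Finish with Proposition~\ref{prop:complete}.
\qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:util}]
Bei et al.~\cite{BLMS} give instances with $k$ agents whose utilitarian price of EF1 is $\Omega(\sqrt k)$. For our lower bound, we may assume that $d$ is large. Split the $n$ agents into groups of sizes between $\lfloor d/2\rfloor$ and $d$, and give each group such an instance on its own goods. An EF1 allocation of the union restricts to a partial EF1 allocation of each instance, with the same utilities. By Proposition~\ref{prop:complete}, every group loses a factor $\Omega(\sqrt d)$.

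For the upper bound, let $V$ be the maximum utilitarian welfare, and let $W$ be the maximum over EF1 allocations. We show that
\begin{equation}\label{eq:two}
W\ge\frac{V^2}{100n}\qquad\text{and}\qquad W\ge\frac{n}{18d}.
\end{equation}
Multiplying these gives $V/W\le43\sqrt d$. A matching of goods to agents is a partial EF1 allocation, so its welfare is at most $W$.

\textit{First inequality.} Let $\calA$ attain $V$, and put $\theta=V/(10n)$. Cut each $A_i$ into pieces according to $u_i$. Every good worth at least $\theta$ is a piece by itself. Group the other goods greedily into pieces with values in $[\theta,2\theta)$, leaving a remainder worth less than $\theta$. Each agent owns at most $1/\theta$ pieces.

If there are at least $2n$ pieces, then at least $n$ are unenvied in the allocation of Lemma~\ref{lem:pieces}. They belong to at least $n\theta$ agents, each of whom has utility at least $\theta$. Thus $W\ge n\theta^2=V^2/(100n)$.

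Otherwise the grouped pieces and the remainders are worth at most $5n\theta=V/2$ to their owners. Let agent $i$ own $k_i$ single-good pieces, of total value $v_i\le1$. Then $\sum_iv_i\ge V/2$ and $\sum_ik_i<2n$. Match each agent with $k_i>0$ to her best such good. By the Cauchy--Schwarz inequality,
$$W\ge\sum_{i:k_i>0}\frac{v_i}{k_i}\ge\sum_{i:k_i>0}\frac{v_i^2}{k_i}\ge\frac{(V/2)^2}{2n}\ge\frac{V^2}{100n}.$$

\textit{Second inequality.} List each $E_j$ in nonincreasing order of $u_j$. Its first $3d$ goods, or all of them if there are fewer, are the \textit{top goods} of $j$. Call $j$ \textit{concentrated} if her top goods are worth at least $1/2$.

Suppose that at least $n/3$ agents are concentrated. The bipartite graph joining them to their top goods has maximum degree at most $3d$ and total value at least $n/6$. By K\H{o}nig's edge-colouring theorem, it is a union of $3d$ matchings. One of these has value at least $n/(18d)$.

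Otherwise more than $2n/3$ agents are not concentrated. Cut the list of each such agent into consecutive batches of exactly $d$ goods, ignoring an incomplete last batch. Every good lies in at most $d$ batches, so by Hall's theorem the batches have distinct representatives. Let $r_1,r_2,\ldots$ be the representatives of agent $j$ in order, and divide them into three pieces by their indices modulo $3$.

The good $r_{3t}$ is worth at least as much to $j$ as every good after position $3td$ of her list. Her goods after position $3d$ are worth more than $1/2$ in total, so the piece $\{r_3,r_6,\ldots\}$ is worth at least $1/(6d)$. Her other two pieces are worth at least as much. Apply Lemma~\ref{lem:pieces} to the pieces of all these agents. At most $n/3$ agents have all three of their pieces among the exceptions. Hence more than $n/3$ agents receive utility at least $1/(6d)$, which proves \eqref{eq:two}.
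\qed
\end{proof}

\section{Conclusion}

For additive normalized utilities, the cost of EF1 can be bounded in terms of the number of agents who value a single good. The utilitarian price is $\Theta(\sqrt d)$, while the worst-case egalitarian price is $d^{e-1+o(1)}$. The latter exceeds the bound $d$ for divisible goods by a polynomial factor, because compensating agents with whole goods forces further rounds of compensation.

Our egalitarian bounds differ by a factor $O(\log d\,(\log\log d)^e)$, and the exact order remains open. The promises in our upper bound are defined by optimizing over all valid states, so the proof does not give an efficient algorithm. It would be interesting to obtain the same guarantee in polynomial time from a given allocation. Other natural questions are whether a bound in terms of $d$ alone holds for all subadditive utilities, and how the exponent changes when envy is allowed up to several goods.

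\end{document}
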